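# A direct proof of the tractable approximation of hard uncertain convex constraints

Claude

*Autonomous unpublished manuscript*

Roos, Ben-Tal, de Ruiter, den Hertog and Zhen showed that a finite system of perspective inequalities implies the robust constraint $f(A(x)\zeta+b(x))\le 0$ for all $\zeta$ in a polyhedron, where $f$ is proper, closed and convex. Their proof passes through an adjustable robust problem, a lifted uncertainty set and a linear decision rule. We prove the same theorem by taking one weighted sum and applying Jensen's inequality. The argument also explains the form of the system, and it does not need $f$ to be closed if the recession function is defined through difference quotients. A similar argument proves their approximation for general convex uncertainty sets. Neither proof uses their exact adjustable reformulation, whose known proof we do not essentially shorten.

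*Key words:* robust optimization, Jensen's inequality, perspective function

## 1. Introduction

### 1.1. Problem Formulation

The object of study is the robust constraint

$$f\big(A(x)\zeta+b(x)\big)\le 0\qquad\forall\zeta\in U. \tag{1}$$

Here $f:\mathbb R^p\to(-\infty,+\infty]$ is proper and convex, and the decision $x\in\mathbb R^n$ determines $A(x)\in\mathbb R^{p\times L}$ and $b(x)\in\mathbb R^p$. Until Section 3, the uncertainty set is a nonempty polyhedron

$$U=\{\zeta\in\mathbb R^L_+\mid D\zeta=d\},\qquad D\in\mathbb R^{q\times L},\ d\in\mathbb R^q. \tag{2}$$

Checking (1) amounts to maximizing a convex function over $U$. One therefore looks for a conservative approximation, that is, a tractable system whose feasibility implies (1).

Roos et al. (2018) give such a system for closed $f$ and affine $A$ and $b$. We refer to their Theorems 1–4 as R1–R4. The approximation is Theorem R2. We treat it as their main theorem, since it is the result named in their title and the one used in their numerical experiments. Theorem R1, an exact reformulation in terms of adjustable robust optimization (ARO), is the first step of its proof.

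### 1.2. Literature

The proof of R2 in Roos et al. (2018) has five steps:

1. Replace $f$ by its biconjugate.
2. Exchange two suprema and apply strong linear programming duality. This gives R1, by an argument they credit to Erick Delage.
3. Lift the conjugate into a new uncertainty set.
4. Compute the support function of that set.
5. Substitute a linear decision rule and derive the robust counterparts of two families of constraints.

Zhen et al. (2022) use an ARO reformulation for second-order cone and semidefinite constraints, and Selvi et al. (2022) use one for convex maximization. Bertsimas et al. (2023) unify and extend approximations of this kind through an extension of the Reformulation-Linearization Technique. All of these derivations rely on duality. For two-stage robust linear programs, Leclère (2026) uses tensor products of perspective cones to determine when linear decision rules are exact for every right-hand side.

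Our argument is closest to that of Bertsimas and Sim (2006). For positively homogeneous $f$, they use subadditivity to bound $f$ at a perturbed point by a nominal term plus one term per perturbation. Certifying an inclusion by a nonnegative combination of elements of a cone is also a familiar idea, for example from the matrix cube condition of Ben-Tal and Nemirovski (2002) and the containment criteria in Kellner et al. (2013). The convexity inequality that we use is the classical sublinearity of the perspective (Rockafellar 1970). Our observation is that the whole system in R2, with all its auxiliary variables, is a certificate of this elementary kind. We are not aware of an earlier proof of R2 along these lines.

### 1.3. Contributions

- We prove R2 at full strength from one linear identity and Jensen's inequality. Unbounded polyhedra, infinite values of $f$ and zero denominators are all covered. Steps 2–5 above disappear. Step 1 remains only in Appendix A, where it matches the definition of the recession function in Roos et al. (2018) with ours.
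- We show that the same identity produces the system by linear algebra, so the system need not be known in advance.
- We prove R4, the approximation for general convex uncertainty sets, without passing through an adjustable problem.

For completeness we also prove R1. That proof is a rearrangement of Delage's, and we claim no new idea for it.

### 1.4. Paper organization and notation

Section 2 deals with polyhedral uncertainty sets, and Section 3 with general convex ones. Appendix A compares the two definitions of the recession function.

**Notation.** The decision $x$ is fixed in every proof, so we write $A$ and $b$ for $A(x)$ and $b(x)$. The columns of $A$ and $D$ are $A_i$ and $D_i$. The domain of $f$ is $\operatorname{dom}f=\{z\mid f(z)<\infty\}$, and its *conjugate* is $f^*(w)=\sup_z\{w^\top z-f(z)\}$.

The *recession function* gives the largest slope of $f$ in a direction $y$ (cf. Rockafellar 1970, Theorem 8.5):

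$$f_\infty(y)=\sup_{z\in\operatorname{dom}f,\ \alpha>0}\frac{f(z+\alpha y)-f(z)}{\alpha}. \tag{3}$$

For a real number $s$, the inequality $f_\infty(y)\le s$ thus means that

$$f(z+\alpha y)\le f(z)+\alpha s\qquad\forall z\in\operatorname{dom}f,\ \alpha\ge0. \tag{4}$$

The *perspective* $t f(y/t)$ is defined for $t\ge0$ and is read as $f_\infty(y)$ at $t=0$. Roos et al. (2018) assume that $f$ is closed and define the recession function by

$$f_\infty(y)=\sup_{w\in\operatorname{dom}f^*}w^\top y. \tag{5}$$

For closed $f$, formulas (3) and (5) agree by Lemma 1 in Appendix A.

## 2. The Robust Counterpart

### 2.1. Conservative Approximation

For closed $f$, the following statement is Theorem R2.

**THEOREM 1.** *Let $f$ be proper and convex, let $U$ be given by* (2)*, and let $x\in\mathbb R^n$. Suppose that $u,r\in\mathbb R^q$ and $V\in\mathbb R^{q\times p}$ satisfy*

$$1+d^\top r\ge0,\qquad d^\top u+(1+d^\top r)\,f\!\left(\frac{V^\top d+b}{1+d^\top r}\right)\le0, \tag{6a}$$

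*and, for $i=1,\dots,L$,*

$$-D_i^\top r\ge0,\qquad -D_i^\top u+(-D_i^\top r)\,f\!\left(\frac{A_i-V^\top D_i}{-D_i^\top r}\right)\le0. \tag{6b}$$

*Then $x$ satisfies* (1).

*Proof.* Put

$$\begin{aligned}(t_0,y_0,s_0)&=(1+d^\top r,\ \ b+V^\top d,\ \ -d^\top u),\\ (t_i,y_i,s_i)&=(-D_i^\top r,\ \ A_i-V^\top D_i,\ \ D_i^\top u),\qquad i=1,\dots,L.\end{aligned} \tag{7}$$

Then (6) reads

$$t_i\ge0,\qquad t_i f(y_i/t_i)\le s_i,\qquad i=0,\dots,L. \tag{8}$$

Let $\zeta\in U$ and set $\zeta_0=1$. Since $d-D\zeta=0$, the terms containing $r$, $V$ and $u$ cancel in the weighted sum

$$\sum_{i=0}^L\zeta_i\,(t_i,y_i,s_i)=(1,\ A\zeta+b,\ 0). \tag{9}$$

In particular, the nonnegative numbers $\zeta_it_i$ sum to one. Jensen's inequality and (8) give

$$f\Big(\sum_{i:\,t_i>0}\zeta_iy_i\Big)\le\sum_{i:\,t_i>0}\zeta_it_i\,f(y_i/t_i)\le\sum_{i:\,t_i>0}\zeta_is_i .$$

Each remaining index has $t_i=0$ and $f_\infty(y_i)\le s_i$. By (4), adding $\zeta_iy_i$ to the argument raises $f$ by at most $\zeta_is_i$. After adding these terms one at a time, we obtain from (9)

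$$f(A\zeta+b)\le\sum_{i=0}^L\zeta_is_i=0.\qquad\square$$

The proof has a simple geometric meaning when all $t_i$ are positive. The $L+1$ points $y_i/t_i$ do not depend on $\zeta$, and every possible argument $A\zeta+b$ is an average of them, with weights $\zeta_it_i$. System (6) forces the corresponding average of the values of $f$ to be nonpositive.

**REMARK 1 (deriving the system).** The proof uses only (8) and (9). Suppose that we do not know (6), and look for triples that satisfy (9) for every solution of $D\zeta=d$. Each coordinate of the left side of (9) minus the right side is then an affine function $c+g^\top\zeta$ that vanishes on this nonempty affine set. Hence $g$ is orthogonal to $\ker D$, so $g=-D^\top\mu$ for some $\mu\in\mathbb R^q$, and $c=d^\top\mu$. Name the $p+2$ vectors $\mu$ so obtained $r$, the columns of $V$, and $-u$. Comparing coefficients gives (7), and imposing (8) gives (6).

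### 2.2. Reformulation to ARO

Theorem R1 played no part above. We include it to show how it relates to Theorem 1. Its proof uses two classical facts.

- **Biconjugation** (Rockafellar 1970, Theorem 12.2). If $f$ is proper, closed and convex, then so is $f^*$, and $f(z)=\sup_{w\in\operatorname{dom}f^*}\{w^\top z-f^*(w)\}$ for all $z$.
- **The affine Farkas lemma** (Rockafellar 1970, Theorem 22.3, applied to (2)). For nonempty $U$, the inequality $a^\top\zeta\le c$ holds on $U$ if and only if some $\lambda\in\mathbb R^q$ has $D^\top\lambda\ge a$ and $d^\top\lambda\le c$.

**THEOREM 2 (R1).** *Let $f$ be proper, closed and convex, and let $U$ in* (2) *be nonempty. Then* (1) *is equivalent to*

$$\forall w\in\operatorname{dom}f^*\ \ \exists\lambda\in\mathbb R^q:\qquad d^\top\lambda+w^\top b-f^*(w)\le0,\quad D^\top\lambda\ge A^\top w. \tag{10}$$

*Proof (after Delage).* By biconjugation, (1) says that for each $w\in\operatorname{dom}f^*$ the inequality $(A^\top w)^\top\zeta\le f^*(w)-w^\top b$ holds on $U$. The affine Farkas lemma turns this statement into (10). $\square$

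Both classical facts are special cases of Theorem 2. The choice $p=1$, $f(z)=z$, $A=a^\top$, $b=-c$ gives the Farkas lemma. The choice $L=q=1$, $D=1$, $d=0$, $A=0$, $b=z$, with $f-c$ in place of $f$ for arbitrary real $c$, gives the biconjugation formula. Any proof of R1 must therefore use or reprove both facts, which is why we shorten the route to R2 by avoiding R1.

**REMARK 2 (recovering the decision rule).** For closed $f$, condition (8) implies $w^\top y_i-t_if^*(w)\le s_i$ for all $w\in\operatorname{dom}f^*$. This follows from the definition of $f^*$ if $t_i>0$, and from (5) if $t_i=0$. By (7), these $L+1$ inequalities say that $\lambda=u+Vw-rf^*(w)$ solves (10). This is the lifted decision rule of Roos et al. (2018), evaluated at $w_0=-f^*(w)$.

## 3. Extension to general convex uncertainty sets

Now let

$$U=\{\zeta\in\mathbb R^L_+\mid h_\ell(\zeta)\le0,\ \ \ell=1,\dots,q\}, \tag{11}$$

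with proper, closed and convex functions $h_\ell:\mathbb R^L\to(-\infty,+\infty]$. For closed $f$, the next statement is Theorem R4. Its proof repeats the last step of the proof of Theorem 1.

**THEOREM 3.** *Let $f$ be proper and convex, let $U$ be given by* (11)*, and let $x\in\mathbb R^n$. Suppose that $\lambda\in\mathbb R^q_+$ and $u_1,\dots,u_q\in\mathbb R^L$ satisfy*

$$\sum_{\ell=1}^q\lambda_\ell h_\ell^*(u_\ell/\lambda_\ell)+f(b)\le0, \tag{12a}$$

$$f_\infty(A_i)\le\sum_{\ell=1}^q u_{i\ell},\qquad i=1,\dots,L, \tag{12b}$$

*where $u_{i\ell}$ is the $i$-th entry of $u_\ell$. Then $x$ satisfies* (1).

*Proof.* Let $\zeta\in U$. For each $\ell$ we have $u_\ell^\top\zeta\le\lambda_\ell h_\ell^*(u_\ell/\lambda_\ell)$. If $\lambda_\ell>0$, this follows from the definition of $h_\ell^*$ and from $h_\ell(\zeta)\le0$. If $\lambda_\ell=0$, it follows from (5) applied to $h_\ell^*$, because $\zeta\in\operatorname{dom}h_\ell=\operatorname{dom}h_\ell^{**}$.

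Hence (12a) gives $f(b)+\sum_\ell u_\ell^\top\zeta\le0$, and in particular $b\in\operatorname{dom}f$. Add the vectors $\zeta_iA_i$ to $b$ one at a time. By (4) and (12b),

$$f(A\zeta+b)\le f(b)+\sum_{i=1}^L\zeta_i\sum_{\ell=1}^qu_{i\ell}=f(b)+\sum_{\ell=1}^qu_\ell^\top\zeta\le0.\qquad\square$$

**REMARK 3.** Roos et al. (2018) deduce R4 from Theorem R3, an analogue of Theorem 2 that they state under the assumption $\operatorname{ri}(U)\neq\emptyset$. We do not reprove R3, because its "only if" direction needs a stronger constraint qualification. Take $L=p=q=1$, $h_1(\zeta)=\zeta^2$, $f(z)=z$, $A=1$ and $b=0$. Then $U=\operatorname{ri}(U)=\{0\}$ and (1) holds. At $(w_0,w)=(0,1)$, the system in R3 asks for $\lambda\ge0$ and $u\ge1$ with $\lambda h_1^*(u/\lambda)\le0$. The left side equals $u^2/(4\lambda)>0$ for $\lambda>0$ and $+\infty$ for $\lambda=0$, so there is no solution. Theorem R4 is not affected by this example.

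## Appendix A: Recession Functions

The following lemma is part of Rockafellar (1970, Theorem 13.3). We include the short proof. Only its first half is needed to deduce R2 from Theorem 1.

**LEMMA 1.** *If $f$ is proper, closed and convex, then the function defined by* (3) *satisfies* (5).

*Proof.* Let $\sigma=\sup_{w\in\operatorname{dom}f^*}w^\top y$, and take $z\in\operatorname{dom}f$ and $\alpha>0$. By biconjugation,

$$f(z+\alpha y)=\sup_{w\in\operatorname{dom}f^*}\{w^\top z-f^*(w)+\alpha w^\top y\}\le f(z)+\alpha\sigma,$$

so $f_\infty(y)\le\sigma$.

Conversely, for $w\in\operatorname{dom}f^*$, the definition of $f^*$ gives

$$f_\infty(y)\ge\frac{f(z+\alpha y)-f(z)}{\alpha}\ge w^\top y+\frac{w^\top z-f^*(w)-f(z)}{\alpha}.$$

Letting $\alpha\to\infty$ and taking the supremum over $w$ yields $f_\infty(y)\ge\sigma$. $\square$
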